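\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Regret for Linear Contextual Bandits\\ Is Computationally Intractable}
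\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax regret of $d$-dimensional linear contextual bandits is $\tilde\Theta(d\sqrt{\Lambda})$, where $\Lambda=\sum_{k=1}^K\sigma_k^2$ is the total noise variance. The algorithms known to attain this rate on arbitrary decision sets enumerate the actions or rely on an intractable subroutine. \citet{AG13} asked whether the rate can be attained in polynomial time whenever linear functions can be maximized efficiently over the decision sets. We prove that it cannot, unless $\NP\subseteq\Ppoly$. The learner receives a complete description of every decision set, and the sets are chosen adaptively, as in the original question. For every prefixed variance sequence of polynomial length with $\Lambda\ge4d^3$, every polynomial-time learner suffers regret $d^{9/8-\epsilon}\sqrt\Lambda$ on sets that admit exact polynomial-time linear optimization. The gap also appears when the actions are the paths of an explicit series-parallel graph. For these sets, polynomial-size learners can achieve $\tilde O(d\sqrt K)$ regret if and only if $\NP\subseteq\Ppoly$. When $\Lambda$ counts only the variances of the selected actions, as in the guarantee of the SAVE algorithm, our lower bound rises to $d^{5/4-\epsilon}\sqrt\Lambda$. The proofs plant a good action that encodes an NP witness, in such a way that the rewards can be simulated without the witness.
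\end{abstract}

\section{Introduction}
In a linear contextual bandit, the learner repeatedly selects a vector from a changing decision set in $\RR^d$ and observes a noisy linear reward. The statistical difficulty of this problem is well understood. Optimism gives regret $\tilde O(d\sqrt K)$ over $K$ rounds \citep{DHK08,APS11}. The SAVE algorithm of \citet{ZHZZG23} refines this to $\tilde O(d\sqrt\Lambda+d)$, where $\Lambda=\sum_k\sigma_k^2$ and $\sigma_k^2$ is the variance of the $k$-th reward. \citet{HG25} showed that the refined rate is the correct one for each individual variance sequence.

\begin{theorem}[Theorem 4.1, \citealt{HG25}]
Fix variances with $\Lambda\ge1+384d^2$. Every algorithm has expected regret $\Omega(d\sqrt\Lambda/\log K)$ on some instance whose variance in round $k$ is at most $\sigma_k^2$.
\end{theorem}

The decision sets behind this bound are hypercubes, with exponentially many actions. Sets of this size are common in applications such as routing, and a learner can typically maximize a linear function over them. Optimistic algorithms, SAVE included, need more. They maximize a Euclidean norm, or a norm plus a linear function, and this is NP-hard in general. To our knowledge, the best published guarantee for arbitrary decision sets that needs only linear optimization is larger by a factor $\sqrt d$.

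\begin{theorem}[Theorem 1, \citealt{AG13}]
Against adaptively chosen decision sets, Thompson sampling solves one linear optimization problem per round and has regret $\tilde O(d^{3/2}\sqrt K)$ with high probability.
\end{theorem}

\citet{AG13} left open whether an efficient algorithm can reach the information-theoretic rate. The hardness of the optimistic step does not settle this. That step is already hard for a fixed decision set, where other methods reach $\tilde O(d\sqrt K)$ in polynomial time \citep{HK16}. The question is thus the following.
\begin{center}
\emph{If linear optimization over every decision set is easy,\\ can the minimax regret be attained in polynomial time?}
\end{center}

\subsection{Our Contributions}
We show that the answer is no, assuming $\NP\not\subseteq\Ppoly$. This worst-case assumption holds unless the polynomial hierarchy collapses \citep{KL80}.

For prefixed variance sequences we prove a lower bound of $d^{9/8-\epsilon}\sqrt\Lambda$ for all efficient learners (Theorem~\ref{thm:main}). Unit variances give $d^{9/8-\epsilon}\sqrt K$ in the classical model. When the actions are paths in a series-parallel graph with a feature vector on each arc, we rule out $d\sqrt\Lambda$ times any polylogarithmic factor (Theorem~\ref{thm:path}). The assumption is also necessary for this conclusion (Corollary~\ref{cor:iff}). To our knowledge, these are the first results that separate polynomial-time regret from minimax regret in linear bandits with easy linear optimization. The learner reads the full description of every decision set and may return to it at any later time.

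The proofs have three ingredients.
\begin{itemize}
\item \emph{Sets that hide their long vectors.} From a Boolean formula we build a set over which linear optimization is easy, and which contains long vectors only if the formula is satisfiable. One construction uses list decoding and another uses projection games.
\item \emph{Rewards that can be simulated.} A long vector causes regret only if it is correlated with the unknown parameter, and a reduction cannot create this correlation without a satisfying assignment. We give each assignment exponentially many long vectors and correlate the parameter with a random one. For a while, the rewards are then statistically indistinguishable from those of an independent parameter, even under adaptive measurements.
\item \emph{Renewal.} The rewards may eventually reveal the assignment. We therefore spend only a small part of the parameter's posterior variance on each formula, and then move to a new formula that is hard given everything the learner has seen.
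\end{itemize}
We also consider variances that depend on the selected action, which is the setting of the SAVE guarantee. Here the mere possibility of a hidden action forces costly exploration, and the lower bound becomes $d^{5/4-\epsilon}\sqrt\Lambda$ (Theorem~\ref{thm:action}).

\medskip\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $e_{i,c}$ is a standard basis vector indexed by a pair. A Gaussian matrix has independent $\cN(0,1)$ entries. The notation $\tilde O$ suppresses factors polylogarithmic in $d$, $K$ and the input length.

\section{Related Work}
\noindent\textbf{Variance-Dependent Regret.}
\citet{ZG22} obtained $\tilde O(d\sqrt\Lambda+d)$ with observed variances, and \citet{ZHZZG23} did so with unknown ones. Their bandit algorithms are efficient when the actions can be listed. \citet{JQRW24} proved lower bounds for a total variance budget, and \citet{HG25} for general sequences. \citet{Jin26} showed that choosing finite menus adaptively can raise the minimax regret polynomially. All these lower bounds are information-theoretic.

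\medskip\noindent\textbf{Efficient Algorithms for Large Decision Sets.}
The rate $d^{3/2}\sqrt K$ goes back to \citet{DHK08}. For Thompson sampling see \citet{AG13} and \citet{AL17}, and for lower bounds specific to that algorithm see \citet{HB20}. For a fixed set, efficient algorithms reach the minimax rate through volumetric spanners \citep{HK16}, on ellipsoids \citep{ZHC25}, and on smooth strongly convex sets \citep{AJP25}. A recent preprint \citep{ERS26} reaches it by posterior sampling and asks for an extension to time-varying sets. Our results exclude an efficient extension to adaptively chosen sets.

\medskip\noindent\textbf{Computational Lower Bounds.}
Computational barriers are known in reinforcement learning with unknown dynamics \citep{KLLM22,GMR24}. Our problem has no dynamics, and both regression and planning are easy. Norm maximization over convex sets has oracle lower bounds \citep{BGKKLS01} and hardness results for explicit programs \citep{BR95,Bri02}. Our path construction is in the spirit of the latter and uses the collision value of a projection game, as in \citet{DS14}. Encoding NP witnesses by list-decodable codes is an idea of \citet{KS99}. Lemma~\ref{lem:hide} is a version of soft covering \citep{Wyn75} for an adaptive observer who knows the codebook.

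\section{Preliminaries}
An instance has an unknown vector $\mu\in\RR^d$ with $\|\mu\|\le1$. Each round $k\in[K]$ has three steps.
\begin{enumerate}
\item The environment chooses a finite subset $\cD_k$ of the unit ball, as a function of the earlier actions and rewards, and gives its description to the learner.
\item The learner selects $x_k\in\cD_k$.
\item The learner receives $r_k=\ip{\mu}{x_k}+\sigma_k\eta_k$, where $\sigma_k\in[0,1]$ and the $\eta_k$ are independent $\cN(0,1)$ variables.
\end{enumerate}
Performance is measured by
\[
\Reg(K)=\sum_{k=1}^K\Big(\max_{x\in\cD_k}\ip{\mu}{x}-\ip{\mu}{x_k}\Big).
\]

A \emph{tractable family} is a collection of finite sets of rational vectors, described by bit strings, with the following property. One deterministic polynomial-time algorithm takes a description and a rational $w$ and returns an exact maximizer of $\ip wx$ over the set.

An example is the family of \emph{path sets}. Here a description is a directed acyclic graph with a source, a sink and a rational vector on each arc. The actions are the sums of these vectors along source--sink paths, and linear optimization is a dynamic program.

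A learner is \emph{efficient} if it is computed by randomized Boolean circuits whose total size $S$ is polynomial in $d$, $K$ and the bit length of the descriptions and variances. It reads each reward to $S$ binary places, has access to its whole history, and always outputs an element of $\cD_k$. This covers all randomized polynomial-time algorithms. We study two kinds of variances.
\begin{itemize}
\item \textbf{Prefixed sequence.} A \emph{schedule} specifies, for each $d$, rationals $\sigma_1,\dots,\sigma_K\in(0,1]$ of total bit length $\poly(d)$ with $\Lambda=\sum_k\sigma_k^2\ge4d^3$. The learner knows the schedule.
\item \textbf{Action-dependent variances.} The value $\sigma_k$ is a function of $x_k$.
\end{itemize}

\begin{remark}
\citet{ZHZZG23} and \citet{HG25} assume bounded noise. Clipping each $\eta_k$ at $\pm\sqrt{2\log(200K)}$ preserves its mean, lowers its variance, and changes the interaction with probability at most $0.01$. Our lower bounds therefore hold for noise bounded by $O(\sqrt{\log K})$, with the stated probabilities reduced by $0.01$.
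\end{remark}

\section{Computational Lower Bounds with Prefixed Variance Sequence}
\subsection{Main Results}

\begin{theorem}\label{thm:main}
Assume $\NP\not\subseteq\Ppoly$. There is a tractable family with the following property. For every $\epsilon\in(0,1)$, every schedule and every efficient learner, there are infinitely many $d$ for which some instance satisfies
\[
\Reg(K)\ \ge\ d^{9/8-\epsilon}\sqrt{\textstyle\sum_{k=1}^K\sigma_k^2}
\]
with probability at least $0.9$. Its decision sets belong to the family and have descriptions of length $\poly(d)$.
\end{theorem}

\begin{theorem}\label{thm:path}
Assume $\NP\not\subseteq\Ppoly$, and let $\kappa$ be any constant. The conclusion of Theorem~\ref{thm:main} holds for path sets of series-parallel graphs, with the lower bound $d(\log d)^\kappa\sqrt\Lambda$. If $\NP$ has no circuits of quasi-polynomial size, it holds with the lower bound $d\,2^{(\log d)^{1-\epsilon}}\sqrt\Lambda$.
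\end{theorem}

\begin{corollary}\label{cor:iff}
Let all variances equal one. An efficient learner with expected regret $\tilde O(d\sqrt K)$ on all instances with path sets exists if and only if $\NP\subseteq\Ppoly$.
\end{corollary}

\begin{remark}
The total variance may be an arbitrarily large polynomial in $d$. The theorems therefore also exclude upper bounds with an additive $\poly(d)$ term. The proofs apply unchanged if the learner may play in the convex hull of $\cD_k$. Thus Theorem~\ref{thm:path} covers linear images of flow polytopes, which are given by small linear programs.
\end{remark}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:path}}
We state the components here and prove them in Appendix~\ref{app:key}. A \emph{formula} is a string of $n$ bits, read as a CNF formula in at most $n$ variables. Malformed strings count as unsatisfiable. Throughout, $n$ is sufficiently large.

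\paragraph{Sets with Hidden Long Vectors.}
\begin{definition}
Let $n\le L\le d$, $M\le d^2$ and $1\le\gamma\le d$ be integers depending only on $n$, and put $p=d^{10}$. A \emph{gadget} assigns to each formula $\varphi$ a nonempty finite set $\cX_\varphi\subset\QQ^{[M]\times[p]}$ such that:
\begin{enumerate}
\item[(G1)] every $x\in\cX_\varphi$ has $\|x\|_1\le\gamma L$;
\item[(G2)] if $\varphi$ is unsatisfiable, every $x\in\cX_\varphi$ has $\|x\|\le\gamma L/\sqrt d$;
\item[(G3)] if $\varphi$ is satisfiable, there is $J\subseteq[M]$ with $|J|=L$ such that $\sum_{i\in J}e_{i,c_i}\in\cX_\varphi$ for every $c\in[p]^J$.
\end{enumerate}
A tractable family \emph{contains} the gadget if it contains $B\cX_\varphi$ for every rational $d\times Mp$ matrix $B$, with a description computable from $(\varphi,B)$ in polynomial time.
\end{definition}

\begin{lemma}\label{lem:rs}
There is a tractable family that contains, for every $\epsilon\in(0,1)$, a gadget in which $L$ is the least power of two with $L\ge n^{1/\epsilon}$, $d=M=L^2$ and $\gamma=2n\log_2L+1$.
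\end{lemma}

\begin{lemma}\label{lem:lc}
Let $\kappa>0$ be a constant and put $t=\lceil(\log n)^\kappa\rceil$. The path sets of series-parallel graphs contain
\textup{(a)} a gadget with $\gamma=1$, $d\le\poly(n)$ and $d/L\ge t$, and
\textup{(b)} a gadget with $\gamma=1$, $d\le n^{O(t)}$ and $d/L\ge2^t$.
\end{lemma}

We map a gadget into $\RR^d$ by a Gaussian $d\times Mp$ matrix $A$ with columns $a_{i,c}$. Put
\[
\lambda=2+2\sqrt{\log(Mp)},\qquad \Gamma=(2\lambda+1)\gamma=O(\gamma\sqrt{\log d}),\qquad Z=\lceil\Gamma L\sqrt d\,\rceil .
\]
Call $A$ \emph{regular} if every submatrix with $d$ columns has norm at most $\lambda\sqrt d$. For regular $A$, let $\bar A$ be $A$ with each entry rounded to the nearest multiple of $1/d$. Otherwise let $\bar A=0$. Define
\[
\cB(\varphi,A)=Z^{-1}\bar A\,\cX_\varphi .
\]

\begin{lemma}\label{lem:embed}
The matrix $A$ is regular with probability at least $1-1/d$. The set $\cB(\varphi,A)$ always lies in the unit ball, and it lies in the ball of radius $d^{-1/2}$ if $\varphi$ is unsatisfiable. If $A$ is regular and $x\in\cX_\varphi$, then $Z^{-1}Ax$ is within distance $d^{-1/2}$ of $\cB(\varphi,A)$.
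\end{lemma}

\paragraph{Planting a Good Action.}
Let $\varphi$ be satisfiable, fix $J$ as in (G3), and let $\rho\in(0,1]$. Draw a Gaussian $A$, a uniform $c\in[p]^J$ and $g\sim\cN(0,I_d)$ independently, and set
\begin{equation}\label{eq:plant}
y=\frac1{\sqrt L}\sum_{i\in J}a_{i,c_i},\qquad h=\rho y+\sqrt{1-\rho^2}\,g .
\end{equation}
We call the law of $(A,c,h)$ the \emph{planted law}. Both $y$ and $h$ are standard normal. The next lemma shows that weak measurements do not detect the dependence between $h$ and $A$.

\begin{lemma}\label{lem:hide}
An observer who knows $A$ adaptively chooses finitely many vectors $v_t$ and sees $\ip{v_t}{h}$ plus independent $\cN(0,1)$ noise. Suppose that $\sum_t\|v_t\|^2\le L/(8\rho^2)$ for every sequence of observations. Then the joint law of $A$ and the observations changes by $O(1/d)$ in total variation if the planted $h$ is replaced by a standard normal vector independent of $A$.
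\end{lemma}

Now let $\theta\sim\cN(0,I_d)$, and suppose that given a history $\cH$ it has law $\cN(m,\Sigma)$ with $0\prec\Sigma\preceq I$. To \emph{plant $\varphi$ with strength $\rho$} means to set
\[
h=\Sigma^{-1/2}(\theta-m)
\]
and to draw $(A,c)$ from the planted law conditioned on this $h$, using fresh randomness. Given $\cH$, the vector $h$ is standard normal, so $(A,c,h)$ has the planted law.

\begin{lemma}\label{lem:value}
Plant $\varphi$ with strength $\rho$. Outside an event of probability $O(1/(\rho^2d))$, we have $\|\theta\|\le2\sqrt d$ and
\[
\tr\Sigma^{-1}\le8d\quad\Longrightarrow\quad\max_{x\in\cB(\varphi,A)}\ip x\theta\ \ge\ \frac{\rho\sqrt{d/L}}{8\Gamma}-2 .
\]
\end{lemma}

\paragraph{Using the Complexity Assumption.}
Fix an efficient learner. In all our constructions $\mu$ is an affine function of $\theta$ with coefficients at most one. A \emph{blind experiment} first runs a fixed, possibly inefficient, environment up to some round. It then draws a Gaussian $A$ independently of everything else. For $\poly(d)$ further rounds it offers sets computed in time $\poly(d)$ from an input formula $\varphi$, from $\bar A$ and from the learner's actions. Finally it tests an event that can be decided from these actions in time $\poly(d)$. Let $P(\varphi)$ be the probability of that event.

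Call $n$ \emph{hard} if no circuit of size $d^C$ decides satisfiability of formulas of length $n$. Here $C$ is a large constant determined by the polynomial bounds above. If $d\le\poly(n)$ and $\NP\not\subseteq\Ppoly$, then infinitely many $n$ are hard. The same is true for quasi-polynomial $d$ under the stronger assumption of Theorem~\ref{thm:path}.

\begin{lemma}\label{lem:blind}
If $n$ is hard, then in every blind experiment some satisfiable $\varphi$ has
\[
P(\varphi)\le\frac1d+\max_{\psi\text{ unsatisfiable}}P(\psi).
\]
\end{lemma}

\paragraph{The Hard Instance.}
Put $\alpha=\sqrt{d/L}$ and ignore $\Gamma$ for a moment. The hidden actions are $\alpha$ times longer than those the learner can find. We use $N$ phases with $\rho^2=1/N$, and Lemma~\ref{lem:hide} applies to a whole phase once $N\approx\alpha$. The regret then exceeds $d\sqrt\Lambda$ by the factor $\rho\alpha\approx\sqrt\alpha$.

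\begin{proposition}\label{prop:red}
Fix a tractable family containing a gadget, a schedule and an efficient learner. If $n$ is hard, then some instance satisfies, with probability $1-O(1/L)$,
\[
\Reg(K)\ \ge\ d\sqrt\Lambda\,\Big(\frac{(d/L)^{1/4}}{18\Gamma}-4\Big).
\]
\end{proposition}

\begin{proof}
\emph{Construction.} Put
\[
N=\lceil4\sqrt{d/L}\,\rceil\le5\sqrt{d/L},\qquad\rho=N^{-1/2},\qquad s=d/\sqrt\Lambda .
\]
Let $\mu=s\theta$ with $\theta\sim\cN(0,I_d)$. Assign round $k$ to phase $\lceil N\Lambda^{-1}\sum_{i\le k}\sigma_i^2\rceil$. Each phase has total variance at most $\Lambda/N+1\le2\Lambda/N$.

We will choose satisfiable formulas $\varphi_1,\dots,\varphi_N$ one after another. At the start of phase $j$ the environment plants $\varphi_j$ with strength $\rho$ and obtains $(A_j,c^{(j)})$. In each round $k$ of this phase it offers
\[
\cD_k=\sigma_k^2\,\cB(\varphi_j,A_j).
\]
The history $\cH_j$ used for planting consists of the learner's random bits, the actions and rewards before phase $j$, and the pairs $(A_i,c^{(i)})$ for $i<j$.

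We check by induction that $\theta$ has a Gaussian law $\cN(m_j,\Sigma_j)$ given $\cH_j$, starting from $\Sigma_1=I$. By \eqref{eq:plant}, conditioning further on $(A_j,c^{(j)})$ leaves $\theta$ Gaussian with covariance $(1-\rho^2)\Sigma_j$. Each action is determined by the variables already conditioned on, and each reward is a Gaussian linear observation. Hence the law stays Gaussian, and
\begin{equation}\label{eq:precision}
\Sigma_{j+1}^{-1}=\frac{\Sigma_j^{-1}}{1-\rho^2}+\sum_{k\text{ in phase }j}\frac{s^2x_kx_k^\top}{\sigma_k^2}.
\end{equation}
In particular $\Sigma_j\preceq I$. The updates of $m_j$ and $\Sigma_j$ involve only actions, rewards and the planted pairs. So the environment does not need the learner's random bits.

Call $x_k$ \emph{short} if $\|x_k\|\le\sigma_k^2/\sqrt d$, and \emph{long} otherwise. A short action satisfies
\begin{equation}\label{eq:energy}
s^2\|x_k\|^2/\sigma_k^2\le d\sigma_k^2/\Lambda .
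\end{equation}

\emph{The learner plays only short actions.} Suppose that $\varphi_1,\dots,\varphi_{j-1}$ have been chosen. Consider the blind experiment that runs these phases and then offers $\sigma_k^2\cB(\varphi,A)$ in phase $j$. Let $P(\varphi)$ be the probability of a long action in phase $j$. By Lemma~\ref{lem:embed}, $P$ vanishes on unsatisfiable formulas. Lemma~\ref{lem:blind} gives a satisfiable formula with $P\le1/d$, and we take it as $\varphi_j$.

Condition on $\cH_j$. The actual phase and the blind experiment on $\varphi_j$ differ only in whether $h=\Sigma_j^{-1/2}(\theta-m_j)$ is planted or independent of the matrix. In both cases
\[
\frac{r_k-s\ip{x_k}{m_j}}{\sigma_k}=\ip{v_k}{h}+\eta_k,\qquad v_k=\frac{s\,\Sigma_j^{1/2}x_k}{\sigma_k}.
\]
Let an observer run the learner and stop when it selects a long action, before that action is measured. By \eqref{eq:energy} and $N^2\ge16d/L$, this observer always has
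\[
\sum_k\|v_k\|^2\le\frac{2d}N\le\frac{LN}8=\frac L{8\rho^2}.
\]
By Lemma~\ref{lem:hide}, the actual phase contains a long action with probability $O(1/d)$. So all $K$ actions are short with probability $1-O(N/d)$.

\emph{Short actions have large regret.} If all actions are short, then \eqref{eq:precision} and \eqref{eq:energy} give
\[
\tr\Sigma_j^{-1}\le(1-1/N)^{-N}(d+d)\le8d\qquad\text{for all }j .
\]
Apply Lemma~\ref{lem:value} in every phase. The total failure probability is $O(N^2/d)=O(1/L)$. Outside the failure events, $\|\theta\|\le2\sqrt d$, and every round satisfies
\[
\ip\mu{x_k}\le2s\sigma_k^2,\qquad\max_{x\in\cD_k}\ip\mu x\ge s\sigma_k^2\Big(\frac{\rho\sqrt{d/L}}{8\Gamma}-2\Big).
\]
We have $s\Lambda=d\sqrt\Lambda$, $\rho\sqrt{d/L}\ge(d/L)^{1/4}/\sqrt5$ and $8\sqrt5<18$. Summing over $k$ gives the stated bound.

Finally, fix $\theta$ and the environment's random seeds so that the conditional probability of this good event is at least its average. The event includes $\|\theta\|\le2\sqrt d$, so the fixed parameter has $\|\mu\|\le2d^{3/2}/\sqrt\Lambda\le1$. The decision sets are now functions of the earlier actions and rewards, as required.
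\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The gadget of Lemma~\ref{lem:rs} has $d\le\poly(n)$, $(d/L)^{1/4}=d^{1/8}$ and $\Gamma=O(d^{\epsilon/2}\log^{3/2}d)$. Apply Proposition~\ref{prop:red} at the infinitely many hard lengths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Here $\Gamma=O(\sqrt{\log d})$. Lemma~\ref{lem:lc}(a) with exponent $4\kappa+4$ gives $(d/L)^{1/4}=\Omega((\log d)^{\kappa+1})$. Lemma~\ref{lem:lc}(b) with exponent $1/\epsilon$ gives $(d/L)^{1/4}\ge2^{t/4}$ and $\log d=O(t^{1+\epsilon})$. Since $1/(1+\epsilon)>1-\epsilon$, both claims follow from Proposition~\ref{prop:red}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If $\NP\not\subseteq\Ppoly$, apply Theorem~\ref{thm:path} with $K=4d^3$ and large $\kappa$. Regret is nonnegative, so the bound carries over to its expectation.

Conversely, OFUL \citep{APS11} has regret $\tilde O(d\sqrt K)$. It selects an action maximizing an index $\ip x{\hat\mu_k}+\beta_k(x^\top V_k^{-1}x)^{1/2}$, where $\hat\mu_k$ is the ridge estimate and $V_k$ is the design matrix. The index of a given path can be evaluated to polynomially many bits in polynomial time. An NP oracle therefore finds a path whose index is within $1/K$ of the maximum, which adds at most one to the regret bound. Increasing $\beta_k$ by one covers the rounding of the rewards. If $\NP\subseteq\Ppoly$, the oracle can be replaced by circuits of polynomial size.
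\end{proof}

\section{Computational Lower Bound with Action-Dependent Variances}
\subsection{Main Results}
The guarantee of SAVE involves only the variances of the selected actions. Rounds spent on a noiseless action add nothing to $\Lambda$, so the learner cannot afford to overlook a better action in those rounds. We obtain a stronger lower bound against guarantees of this kind.

\begin{theorem}\label{thm:action}
Assume $\NP\not\subseteq\Ppoly$. There is a tractable family with the following property. Let $\epsilon\in(0,1)$, let $\kappa\ge4$ be an integer, and fix an efficient learner. For infinitely many $d$ there is an instance in dimension $d+1$, with horizon and description length $\poly(d)$, such that:
\begin{enumerate}
\item the action $0$ has variance zero and every other action has variance one;
\item the selected actions always satisfy $\sum_k\sigma_k^2\le\Lambda:=d^\kappa$;
\item $\Reg(K)\ge d^{5/4-\epsilon}\sqrt\Lambda$ with probability at least $1/4$.
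\end{enumerate}
\end{theorem}

\begin{remark}
The learner may be told the variance of every action, so the difficulty does not come from estimating variances. After the noise is clipped, SAVE has regret $\tilde O(d\sqrt\Lambda)$ on the same instances.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:action}}
Use the gadget of Lemma~\ref{lem:rs} at a hard length, so that $d=L^2$. Put
\[
N=8L,\qquad s=\frac d{\sqrt\Lambda},\qquad G=\frac{\sqrt{d/L}}{16\Gamma},\qquad\mu=2s(\theta,-G),\qquad\theta\sim\cN(0,I_d).
\]
For large $d$ we have $G>2$, and $\|\theta\|\le2\sqrt d$ implies $\|\mu\|\le1$.

There are $N$ phases of $\Lambda$ rounds each. A phase with formula $\varphi$ and matrix $A$ offers
\[
\{0\}\cup\big\{\tfrac12(x,1):x\in\cB(\varphi,A)\big\}.
\]
These sets form a tractable family, and the action $\frac12(x,1)$ has mean reward $s(\ip x\theta-G)$. Call this action short if $\|x\|\le d^{-1/2}$, and long otherwise. When $\|\theta\|\le2\sqrt d$, a short action has mean reward at most $-s(G-2)$.

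Say that the learner \emph{reacts} in a phase once it has selected $\Lambda/N$ nonzero actions there, or one long action. After a reaction the environment offers only $\{0\}$ for the rest of the phase. The total variance is therefore at most $\Lambda$.

We build the phases in order. For phase $j$, let $P_j(\varphi)$ be the probability of a reaction when $A$ is drawn independently. This is a blind experiment. If some unsatisfiable $\varphi$ has $P_j(\varphi)\ge1/2$, we use it with an independent $A$ and continue to the next phase.

\emph{Case 1: all $N$ phases are built in this way.} The expected number of reactions is at least $N/2$. With probability at least $1/3$ there are thus at least $N/4$ reactions. All nonzero actions are short by Lemma~\ref{lem:embed}, so the learner has then selected at least $\Lambda/4$ of them. If also $\|\theta\|\le2\sqrt d$, its regret is at least $s(G-2)\Lambda/4$.

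\emph{Case 2: at some phase $j$, every unsatisfiable formula has $P_j<1/2$.} Lemma~\ref{lem:blind} gives a satisfiable $\varphi$ with $P_j(\varphi)\le1/2+1/d$. The earlier phases contain at most $\Lambda$ noisy observations, all from short actions. So $\theta$ has a Gaussian posterior with
\[
\tr\Sigma^{-1}\le d+\Lambda s^2/d=2d .
\]
Plant $\varphi$ with strength $\rho=1$ in phase $j$, and offer $\{0\}$ in all later phases.

The measurements that precede a reaction satisfy $\sum_t\|v_t\|^2\le(\Lambda/N)s^2/d=L/8$. By Lemma~\ref{lem:hide}, the learner fails to react with probability at least $1/2-O(1/d)$. By Lemma~\ref{lem:value}, with probability $1-O(1/d)$ we have $\|\theta\|\le2\sqrt d$ and some action has mean reward at least $s(2G-2-G)=s(G-2)$. On both events, that action is available in all $\Lambda$ rounds of the phase, while every selected action has mean reward at most zero. The regret is at least $s(G-2)\Lambda$.

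In either case, with probability at least $1/3-O(1/d)$, we have $\|\theta\|\le2\sqrt d$ and $\Reg(K)\ge d\sqrt\Lambda(G-2)/4$. Since $G=\Omega(d^{1/4-\epsilon/2}/\log^{3/2}d)$, this exceeds $d^{5/4-\epsilon}\sqrt\Lambda$ for large $d$. Fixing $\theta$ and the seeds as in Proposition~\ref{prop:red} completes the proof.\qed

\section{Conclusion and Future Work}
Unless $\NP\subseteq\Ppoly$, efficient linear optimization does not suffice for minimax regret in linear contextual bandits. The loss is polynomial in $d$ for general tractable sets, and it exceeds every polylogarithm for path sets.

We do not show that the exponents $9/8$ and $5/4$ are optimal. They are the limits of our gadgets: maximizing single coordinates finds a vector of norm at least one in the satisfiable case, so (G2) forces $\gamma L\ge\sqrt d$ unless satisfiability is easy. A polynomial gap for path sets would follow from our proof if projection games were NP-hard with polynomially small soundness. Our instances use adaptively chosen decision sets, and we make no hardness claim for sets fixed in advance.

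\appendix
\section{Proof of Key Lemmas}\label{app:key}

\subsection{Proof of Lemma~\ref{lem:rs}}
Let $\FF$ be the field with $L=2^R$ elements, and identify $[M]$ with $\FF^2$. For $w\in\{0,1\}^n$, let $J_w\subset\FF^2$ be the graph of the polynomial $z\mapsto\sum_{l=1}^nw_lz^l$. The set $\cX_\varphi$ consists of the following vectors, for all choices of $c_i\in[p]$:
\begin{enumerate}
\item[(i)] $\gamma2^{-r}\sum_{i\in T}e_{i,c_i}$, where $0\le r\le R$ and $T\subseteq\FF^2$ has $|T|\le4^r$;
\item[(ii)] $\sum_{i\in J_w}e_{i,c_i}$, where $w$ satisfies $\varphi$.
\end{enumerate}
A vector of type (i) has $\ell_1$ norm at most $\gamma2^r\le\gamma L$ and Euclidean norm at most $\gamma=\gamma L/\sqrt d$. Properties (G1)--(G3) follow.

The set $B\cX_\varphi$ is described by $(\varphi,L,B)$. To optimize over it, it suffices to maximize a given linear function $\ip Wx$ over $\cX_\varphi$. In each row $i$ we use the column with the largest weight. So put $W_i=\max_cW_{i,c}$ and $W_i^+=\max(W_i,0)$.

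Sort the rows by decreasing $W_i^+$. Let $T_r$ consist of the first $4^r$ rows, so that $T_R=\FF^2$. The optimum over type (i) is
\[
H=\max_{0\le r\le R}\ \gamma2^{-r}\sum_{i\in T_r}W_i^+ ,
\]
and sorting finds a maximizer. Let $u_r=\min_{i\in T_r}W_i^+$. Then $u_r\le2^{-r}H/\gamma$. If $|J_w\cap T_r|\le n2^r$ for every $r$, then
\[
\sum_{i\in J_w}W_i\le u_0+\sum_{r=1}^R|J_w\cap T_r|\,u_{r-1}\le(1+2nR)\frac H\gamma=H .
\]
Hence a vector of type (ii) can exceed $H$ only if $|J_w\cap T_r|>n2^r\ge\sqrt{n|T_r|}$ for some $r$. Lemma~\ref{lem:gs} lists all such polynomials in polynomial time. We keep those that encode a satisfying assignment and compare their values with $H$. This gives an exact maximizer.\qed

\subsection{Proof of Lemma~\ref{lem:lc}}
Apply Lemma~\ref{lem:pcp} with $\delta=1/(2t)$ for (a), and with $\delta=2^{-t-1}$ for (b). This gives a projection game $(U,V,E)$, which we may take to have no isolated vertices. Let $L\ge n$ be an upper bound, depending only on $n$, on its size and construction time. Put $d=L/(2\delta)$, identify the right labels with elements of $[L]$, and identify $[M]$ with $[L]\times[L]$.

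Go through $E$ cyclically until $L$ edges have been listed, and let $v_1,\dots,v_L$ be their right endpoints. A vertex $v$ occurs in this list at least once and at most $2L\deg(v)/|E|$ times. Build a series-parallel graph as follows.
\begin{itemize}
\item The graph is a series of stages, one for each $u\in U$.
\item Stage $u$ has one parallel branch for each left label $a$.
\item Branch $(u,a)$ is a series of bundles, one for each pair $(f,l)$ in which the edge $f$ joins $u$ to $v_l$.
\item Bundle $(f,l)$ has $p$ parallel arcs. The $c$-th carries $e_{(l,\pi_f(a)),c}/\deg(v_l)$, or zero if $\pi_f(a)$ is undefined.
\end{itemize}
Let $\cX_\varphi$ be its path set. The graph has size $\poly(d)$, and multiplying all arc vectors by $B$ gives a description of $B\cX_\varphi$.

A path determines labels $(a_u)_{u\in U}$. Its vector $x$ is nonnegative. The entries in row $(l,b)$ sum to $q_{l,b}$, the fraction of edges $f=(u,v_l)$ at $v_l$ with $\pi_f(a_u)=b$. Hence $\|x\|_1\le L$, which is (G1). Moreover,
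\[
\|x\|^2\le\sum_{l,b}q_{l,b}^2\le\sum_l\max_bq_{l,b}\le\frac{2L}{|E|}\sum_{v\in V}\max_b\big|\{f=(u,v):\pi_f(a_u)=b\}\big| .
\]
The last sum counts the edges satisfied by one labeling. For unsatisfiable $\varphi$ we get $\|x\|^2\le2\delta L=L^2/d$, which is (G2).

For satisfiable $\varphi$, take labels $(a_u),(b_v)$ that satisfy every edge, and let $J=\{(l,b_{v_l}):l\in[L]\}$. Follow the branches $(u,a_u)$, and take arc $c_l$ in every bundle with second index $l$. The resulting vector is $\sum_le_{(l,b_{v_l}),c_l}$, which proves (G3).\qed

\subsection{Proof of Lemma~\ref{lem:embed}}
By Lemma~\ref{lem:gauss}, a fixed $d\times d$ submatrix has norm above $\lambda\sqrt d$ with probability at most $(Mp)^{-2d}$. There are at most $(Mp)^d$ such submatrices, so $A$ is regular with probability at least $1-1/d$. If $A$ is not regular, then $\cB(\varphi,A)=\{0\}$.

Let $A$ be regular and $x\in\cX_\varphi$. Rounding moves each column by at most one, so $\|(A-\bar A)x\|\le\gamma L\le Z/\sqrt d$. This proves the last claim. Each column of $A$ has norm at most $\lambda\sqrt d$, so $\|\bar Ax\|\le(\lambda\sqrt d+1)\gamma L\le Z$.

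For unsatisfiable $\varphi$ we use the block decomposition of \citet{CRT06}. Sort the entries of $x$ by decreasing magnitude, and cut them into blocks $x^{(1)},x^{(2)},\dots$ of $d$ entries. Then $\|x^{(j+1)}\|\le\|x^{(j)}\|_1/\sqrt d$, and therefore
\[
\|Ax\|\le\lambda\sqrt d\sum_j\|x^{(j)}\|\le\lambda\big(\sqrt d\,\|x\|+\|x\|_1\big)\le2\lambda\gamma L .
\]
Hence $\|\bar Ax\|\le\Gamma L\le Z/\sqrt d$.\qed

\subsection{Proof of Lemma~\ref{lem:hide}}
Replace the $L$ summands $a_{i,c_i}$ in \eqref{eq:plant}, one at a time, by fresh standard normal vectors. At the end, $h$ is standard normal and independent of $A$. Since $L\le d$, it suffices to show that each replacement costs $O(d^{-2})$ in total variation.

Consider the replacement of summand $i$. Condition on $A$, on $g$, on all other summands and on the observer's randomness. These have the same joint law before and after the replacement. The remaining summand $a$ has law $\hat\nu=p^{-1}\sum_c\delta_{a_{i,c}}$ before, and law $\nu=\cN(0,I_d)$ after. Subtracting known terms, the observations become
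\[
o_t=\ip{w_t}a+\eta_t,\qquad w_t=\rho v_t/\sqrt L,\qquad\sum_t\|w_t\|^2\le\tfrac18 ,
\]
where $w_t$ is a function of $o_1,\dots,o_{t-1}$.

Let $\EE_0$ denote expectation when the $o_t$ are independent standard normal variables. Relative to this law, the observations for a given $a$ have density
\[
\ell(a)=\exp\Big(\ip ba-\tfrac12\sum_t\ip{w_t}a^2\Big),\qquad b=\sum_to_tw_t .
\]
The conditional total variation distance is thus $\EE_0\big(\int\ell\,d\nu-\int\ell\,d\hat\nu\big)_+$.

Let $\Delta$ be the supremum of $|\nu(Q>0)-\hat\nu(Q>0)|$ over all polynomials $Q$ of degree at most two. Whatever the observations are, every set $\{\ell>u\}$ with $u>0$ has this form. For any $D>0$ we obtain
\begin{align}
\int\ell\,d\nu-\int\ell\,d\hat\nu
&\le\int(\ell-D)_+\,d\nu+\int_0^D\big(\nu(\ell>u)-\hat\nu(\ell>u)\big)\,du\notag\\
&\le\frac1D\int\ell^2\,d\nu+D\Delta\ \le\ \frac{e^{2\|b\|^2}}D+D\Delta .\label{eq:tv}
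\end{align}

It remains to bound $\EE_0e^{2\|b\|^2}$. Put $b_t=\sum_{j\le t}o_jw_j$ and $z_t=\frac18+\sum_{j\le t}\|w_j\|^2\le\frac14$. A one-dimensional Gaussian integral gives
\begin{align*}
\EE_0\Big[\exp\frac{\|b_t\|^2}{2z_t}\,\Big|\,o_1,\dots,o_{t-1}\Big]
&=\sqrt{\frac{z_t}{z_{t-1}}}\,\exp\Big(\frac{\|b_{t-1}\|^2}{2z_t}+\frac{\ip{b_{t-1}}{w_t}^2}{2z_tz_{t-1}}\Big)\\
&\le\sqrt{\frac{z_t}{z_{t-1}}}\,\exp\frac{\|b_{t-1}\|^2}{2z_{t-1}},
\end{align*}
where the inequality is Cauchy--Schwarz. So $z_t^{-1/2}\exp(\|b_t\|^2/(2z_t))$ is a supermartingale. It starts at $\sqrt8$, and its final value is at least $2e^{2\|b\|^2}$. Hence $\EE_0e^{2\|b\|^2}\le\sqrt2$.

By Lemma~\ref{lem:vc}, the average of $\Delta$ over $A$ is $O(d/\sqrt p)=O(d^{-4})$. Taking $D=d^2$ in \eqref{eq:tv} and averaging over the conditioning gives the bound $O(d^{-2})$.\qed

\subsection{Proof of Lemma~\ref{lem:value}}
Given $\cH$, the vectors $y$ and $h$ are jointly Gaussian and standard, with cross-covariance $\rho I$. Diagonalizing $\Sigma$ shows that
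\[
\ip y\theta=\ip ym+y^\top\Sigma^{1/2}h
\]
has conditional mean $\rho\tr\Sigma^{1/2}$ and conditional variance $\|m\|^2+(1+\rho^2)\tr\Sigma$. Since $\EE[\|m\|^2+\tr\Sigma]=\EE\|\theta\|^2=d$, this variance has expectation at most $2d$. By Chebyshev's inequality,
\[
\ip y\theta\ge\rho\tr\Sigma^{1/2}-\rho d/12
\]
except with probability $288/(\rho^2d)$. Except with a further probability $O(1/d)$, the matrix $A$ is regular and $\|\theta\|\le2\sqrt d$.

If $\tr\Sigma^{-1}\le8d$, Jensen's inequality gives $\tr\Sigma^{1/2}\ge d/\sqrt8\ge d/3$, and so $\ip y\theta\ge\rho d/4$. By (G3) and Lemma~\ref{lem:embed}, some $x\in\cB(\varphi,A)$ lies within $d^{-1/2}$ of $\sqrt L\,y/Z$. Using $Z\le2\Gamma L\sqrt d$, we conclude that
\[
\ip x\theta\ge\frac{\sqrt L\,\rho d}{4Z}-2\ge\frac{\rho\sqrt{d/L}}{8\Gamma}-2 .\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:blind}}
We follow the derandomization argument of \citet{Adl78}. The random inputs to the second part of the experiment are the learner's random bits, everything it read in the first part, $\bar A$, $\mu$ and the remaining noise variables. Their joint law does not depend on $\varphi$. Draw them and hardwire them into a circuit with input $\varphi$, keeping $b$ bits on each side of the binary point for $\mu$ and the noise. The circuit runs the second part and tests the event.

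Except with probability exponentially small in $b$, no stored number overflows. While the simulated and exact histories agree, their next rewards differ by at most $(d+2)2^{-b}$. The learner then reads the same bits unless the exact reward is that close to a multiple of $2^{-S}$. In a noisy round this has probability $O(d2^{-b}(2^S+1/\sigma_k))$, and $1/\sigma_k\le2^{\poly(d)}$. Our noiseless rounds have action and reward zero, and are simulated exactly. So for some $b=\poly(d)$, the random circuit has size $\poly(d)$ and accepts each $\varphi$ with probability within $1/(4d)$ of $P(\varphi)$.

Suppose that the lemma fails. Then the acceptance probabilities of satisfiable and unsatisfiable formulas are separated by at least $1/(2d)$. Draw $O(nd^2)$ independent circuits and compare the number that accept with a fixed threshold. By Hoeffding's inequality, this misclassifies each formula with probability below $2^{-n}$. Some draw is therefore correct on all formulas. It gives a circuit of size $\poly(d)$, which contradicts the hardness of $n$ when $C$ is large enough.\qed

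\section{Auxiliary Lemmas}
\begin{lemma}[\citealt{GS99}]\label{lem:gs}
Let $\FF$ be a finite field, $T\subseteq\FF^2$ and $n\ge1$. The polynomials of degree at most $n$ whose graphs contain more than $\sqrt{n|T|}$ points of $T$ can be listed in deterministic time $\poly(n,|\FF|)$.
\end{lemma}

A \emph{projection game} is a bipartite multigraph $(U,V,E)$ with a partial map $\pi_f$ from left labels to right labels for each edge $f$. Its value is the largest fraction of edges $f=(u,v)$ with $\pi_f(a_u)=b_v$, over all labelings $(a_u),(b_v)$. Its size includes the label sets.

\begin{lemma}\label{lem:pcp}
Formulas of length $n$ can be mapped to projection games so that satisfiable formulas have value one and unsatisfiable formulas have value at most $\delta$. For $\delta=(\log n)^{-\kappa}$ with any constant $\kappa$, this can be done in time $\poly(n)$ \citep{MR10,DS14}. For $\delta=2^{-t}$, it can be done in time $n^{O(t)}$ \citep{ALMSS98,Raz98}.
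\end{lemma}

\begin{lemma}[\citealt{DS01}]\label{lem:gauss}
For $u\ge0$, a Gaussian $d\times d$ matrix has norm above $2\sqrt d+u$ with probability at most $e^{-u^2/2}$.
\end{lemma}

\begin{lemma}[Theorem 8.3.23, \citealt{Ver18}]\label{lem:vc}
Let $\hat\nu$ be the empirical measure of $p$ independent samples from $\nu$. For a class of sets of VC dimension $v\ge1$, we have $\EE\sup_F|\hat\nu(F)-\nu(F)|=O(\sqrt{v/p})$.
\end{lemma}
The sets $\{Q>0\}\subseteq\RR^d$ with $\deg Q\le2$ are halfspaces in the monomials, so they have $v\le\binom{d+2}2$.

\end{document}
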